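\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\title{Linear Convergence of ISTA and FISTA for Noisy Deblurring:\\ A Polylogarithmic Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shi and Yuan observed that the iterative shrinkage-thresholding algorithm (ISTA) appears to converge linearly in image deblurring, although the blur matrix $A$ is ill-conditioned. Their rates depend on $\mu=\lambda_{\min}(A^TA)$, which may vanish or decay like a power of the number $N$ of pixels, and they asked which constant $\mu$ can be used for a blur matrix. We show that, in the presence of Gaussian measurement noise, one can take $\mu\asymp(\log N)^{-1/\alpha}$, where $\alpha$ depends only on the blur. This holds for every finitely supported kernel in one or two dimensions and every bounded image, with no sparsity assumption, even when $A$ is singular. With high probability, ISTA then converges linearly in the maximum norm with a rate of order $\mu$, and its constant-momentum acceleration (FISTA) with a rate of order $\sqrt\mu$. Uniformly in the image size, the mean squared error per pixel decays as a stretched exponential. For nonnegative one-dimensional kernels, the order of $\mu$ and the stretching exponent of ISTA are sharp. For the tridiagonal matrix used by Li, Shi and Yuan, the condition number $N^4$ is replaced by $(\log N)^4$, and the size-independent rate of ISTA is $\exp(-ck^{1/5})$. The proof treats the slack of the dual constraints as a random potential added to $A^TA$.
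\end{abstract}

\section{Introduction}
\label{sec: intro}

Deblurring is a basic linear inverse problem. Each pixel of a signal or an image is averaged with its neighbors, and the result is recorded with noise. The observation is
\begin{equation}
\label{eqn: data}
b=b^\circ+\sigma w,\qquad \|b^\circ\|_\infty\le B,\qquad w\sim\mathcal N(0,I_N),
\end{equation}
where $b^\circ$ is the deterministic blurred image, $B\ge1$ and $\sigma>0$. A standard reconstruction minimizes
\begin{equation}
\label{eqn: lasso}
\Phi(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1,\qquad \lambda>0,
\end{equation}
where $A$ is the blur, possibly composed with a wavelet transform \citep{beck2009}. With the proximal subgradient $G_s$ recalled in Section~\ref{sec: prelim}, we consider
\begin{equation}
\label{eqn: scheme}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-sG_s(y_k),
\end{equation}
started from $x_{-1}=x_0$. As in \citet{li2022}, ISTA is the case $\beta=0$, and FISTA is the case $\beta=1/(1+2\sqrt{\mu s})$.

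\paragraph{The phenomenon}
\citet{li2022} observed an almost straight semilogarithmic convergence curve when deblurring an image with ISTA. They proved linear rates of order $\mu s$ for ISTA and $\sqrt{\mu s}$ for FISTA, with $\mu=\lambda_{\min}(A^TA)$. This constant is too small to produce a visible slope. For their $n\times n$ test matrix
\begin{equation}
\label{eqn: tri}
A=\operatorname{tridiag}(1,2,1),
\end{equation}
it has order $n^{-4}$, and it is about $10^{-9}$ when $n=500$. For the image, they obtained acceleration with the empirical value $\mu=10^{-3}$. They closed by asking how to supply a usable $\mu$ for a blur matrix.

We answer this question in the regime of large images. The small singular values of a blur belong to vectors that are spread over many pixels. Noise scatters pixels throughout the image at which the $\ell_1$-penalty holds the solution at zero, and a spread-out vector cannot avoid them. The rate is therefore set by the largest region free of such pixels, whose size is only logarithmic in $N$.

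\subsection{Main contributions}

We describe a blur by an exponent $\alpha\in(0,1)$. Roughly, at most a fraction $\mu^\alpha$ of the eigenvalues of $A^TA$ lie below $\mu$. Every nonzero finitely supported kernel in dimension one or two has such an exponent, and \eqref{eqn: tri} has $\alpha=1/4$. The constants below may depend on the blur, $B,\lambda,\sigma$ and $s$, but not on the image or its size.

\paragraph{The growth inequality}
For $\mu=c(\log N)^{-1/\alpha}$, with probability at least $1-1/N$,
\[
\Phi(x)-\Phi(x^\star)\ge\frac\mu2\|x-x^\star\|^2\qquad\text{whenever}\quad\|x-x^\star\|_\infty\le c/\mu .
\]
Thus the smallest eigenvalue of $A^TA$ is replaced by the scale of the $1/\log N$ quantile of its spectrum.

\paragraph{Linear convergence of ISTA and FISTA}
With this order of $\mu$ and any $\|x_0\|_\infty\le B$, we prove that with high probability
\[
\|x_k-x^\star\|_\infty\le\exp\left(-\frac{\mu sk}{16}\right)\ \text{for ISTA},\qquad
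\|x_k-x^\star\|_\infty\le\exp\left(-\frac{\sqrt{\mu s}\,k}{16}\right)\ \text{for FISTA},
\]
after an explicit polylogarithmic number of steps. Both methods therefore reach accuracy $\varepsilon$ at every pixel in $N\operatorname{polylog}(N)\log(1/\varepsilon)$ operations. For one-dimensional convolutions, the constants are also polynomial in $1/\sigma$, $1/\lambda$ and $B$. In two dimensions, a polynomial dependence of the growth constant on $1/\sigma$ is impossible.

\paragraph{Rates independent of the image size}
Over a range of $k$ that grows with the image, the mean squared error at each pixel is at most $\exp(-ck^{\alpha/(1+\alpha)})$ for ISTA. For FISTA, with $\mu$ adapted to the horizon $k$, it is at most $\exp(-ck^{2\alpha/(1+2\alpha)})$.

\paragraph{Sharpness}
For nonnegative one-dimensional kernels whose symbol vanishes, the order of $\mu$, the orders of both linear rates, and the exponent $\alpha/(1+\alpha)$ are optimal. For \eqref{eqn: tri}, the comparison is as follows.
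\begin{center}
\begin{tabular}{lcc}
\hline
 & \citet{li2022} & with noisy data (sharp)\\
\hline
linear rate of ISTA & $n^{-4}$ & $(\log n)^{-4}$\\
linear rate of FISTA & $n^{-2}$ & $(\log n)^{-2}$\\
size-independent rate of ISTA & --- & $\exp(-ck^{1/5})$\\
\hline
\end{tabular}
\end{center}

\subsection{Related works and organization}

Under strong convexity, the analysis of \citet{li2022} has been extended to momentum that does not use $\mu$ \citep{li2023,bao2023,liwang2026}, and the exact asymptotic rate of Nesterov's smooth method is known \citep{pokutta2026}. \citet{aujol2024} accelerate constant-momentum FISTA under quadratic growth alone. All of these results take the modulus as given.

For \eqref{eqn: lasso}, \citet{bolte2017} bound the modulus through a Hoffman constant. The rates of \citet{bredies2008}, \citet{tao2016} and \citet{liang2017} involve the restriction of $A$ to an unknown active set. Quantitative bounds are available for sparse signals under restricted strong convexity \citep{agarwal2012}, which a blur need not satisfy on the support of an image. \citet{lisinger2018} give a smoothed analysis of the Lasso path in which the matrix is perturbed. Here the matrix is fixed, and the only randomness is the noise already present in \eqref{eqn: data}. We know of no earlier polylogarithmic bound in this setting.

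The mechanism is that of Lifshitz tails for random Schr\"odinger operators \citep{simon1985}, and the stretched exponential is analogous to the law of \citet{donsker1975}. The closest result of this kind is that of \citet{gebert2021}, for Laurent matrices with an independent random potential. Our potential is produced by the optimization problem, so its entries are dependent. We control it by combining an inequality of \citet{pisier1986} with a matrix moment bound \citep{tropp2012}. The threshold $1/\log N$ also appears in the uncertainty principle of \citet{candes2006}.

Section~\ref{sec: prelim} fixes the class of matrices and recalls the tools. Section~\ref{sec: ineq} proves a local energy inequality and the growth inequality. Sections~\ref{sec: ista} and~\ref{sec: fista} treat ISTA and FISTA. Section~\ref{sec: sharp} contains the lower bounds, and Section~\ref{sec: discussion} discusses the limits of the results.

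\section{Preliminaries}
\label{sec: prelim}

The pixels form the set $\Omega=\{1,\dots,n\}^d$, where $d\in\{1,2\}$ and $N=n^d$. We write $|i-j|$ for the periodic maximum distance. The box $Q(i,R)=\{j:|j-i|\le R\}$ has at most $(2R+1)^2$ pixels. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_{i,R}$ is the norm of the restriction of $z$ to $Q(i,R)$. Products of vectors are taken entrywise. The matrix $A_\Lambda$ consists of the columns of $A$ indexed by $\Lambda$.

\begin{defn}
\label{defn: class}
Fix $\alpha\in(0,1)$, an integer $r\ge1$, and $K,L>0$. A matrix $A\in\R^{\Omega\times\Omega}$ belongs to $\mathcal A_\alpha$ if $\|A\|^2\le L$, if $A_{ij}=0$ for $|i-j|>r$, and if both $M=A$ and $M=A^T$ satisfy
\begin{equation}
\label{eqn: interp}
\|z\|_\infty^2\le K\mu^\alpha\left(\|z\|^2+\mu^{-1}\|Mz\|^2\right)\qquad\text{for all } z\in\R^\Omega\text{ and } n^{-1/\alpha}\le\mu\le1 .
\end{equation}
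\end{defn}

\begin{lemma}
\label{lem: examples}
The following matrices belong to $\mathcal A_\alpha$, with parameters independent of $n$.
\begin{itemize}
\item[\textbf{(1)}] Periodic convolution with any nonzero kernel $a$ supported in $[-r,r]^d$. For $d=2$, one can take $\alpha=1/(8r)$. For $d=1$, one can take $\alpha=1/(2p)$, where $p\ge1$ bounds the orders of the real zeros of $\hat a(\omega)=\sum_ja_j\exp(-\mathrm ij\omega)$.
\item[\textbf{(2)}] The same convolution with reflexive boundary conditions, if $a$ is even in each variable; and the matrix \eqref{eqn: tri}, with $\alpha=1/4$.
\item[\textbf{(3)}] The product $AW$, where $A\in\mathcal A_\alpha$ and $W$ is orthogonal with $W_{ij}=0$ for $|i-j|>r'$. An example is a Haar transform with a fixed number of levels.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: examples}]
By the Cauchy--Schwarz inequality, $z_i^2\le\delta_i(\|z\|^2+\mu^{-1}\|Az\|^2)$, where $\delta_i=\mu[(A^TA+\mu I)^{-1}]_{ii}$. In (1) and (2), the matrix $A^TA=AA^T$ is diagonal in a Fourier, cosine or sine basis, whose entries have squared modulus at most $4/N$. Its eigenvalues are the values of $|\hat a|^2$ on an equispaced grid. If $F(\tau)$ is the fraction of them that are at most $\tau$, then
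\[
\delta_i\le4\int_0^\infty\frac{\mu F(\tau)}{(\tau+\mu)^2}\,d\tau .
\]
Since $\alpha<1$, it suffices to show $F(\tau)\le C(\tau^\alpha+1/n)$. For $d=1$, this follows from the order of the zeros.

For $d=2$, consider a polynomial in one variable of degree at most $2r$ with a coefficient of modulus at least $H$. By factorization, its modulus is at most $\varepsilon H$ on a fraction at most $C(\varepsilon^{1/(2r)}+1/n)$ of the grid on the unit circle. View $\hat a$ as a polynomial in the first variable. Apply this fact to one nonzero coefficient, as a function of the second variable, and then to $\hat a$ itself. Outside a fraction $C(\varepsilon^{1/(2r)}+1/n)$ of the grid, we get $|\hat a|^2>c\varepsilon^4$, as required.

For (3), use $\|z\|_\infty\le(2r'+1)\|Wz\|_\infty$, $\|Wz\|=\|z\|$ and $\|(AW)^Tz\|=\|A^Tz\|$.
\end{proof}

From now on, $A\in\mathcal A_\alpha$, the data follow \eqref{eqn: data}, and $0<s\le1/L$. Positive constants $c,C$ depend only on $\alpha,r,K,L,B,\lambda,\sigma,s$, and on the kernel when one is specified. Put
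\[
\Theta=2+B+\lambda+\lambda^{-1}+\sigma+\sigma^{-1}+s^{-1}.
\]
A constant is called \emph{polynomial} if it lies in $[\Theta^{-q},\Theta^q]$, where $q$ depends only on $\alpha,r,K,L$ and the kernel.

\begin{defn}
The operator $P_s(y)$ is the soft thresholding of $y-sA^T(Ay-b)$ at level $s\lambda$, and $G_s(y)=(y-P_s(y))/s$. A point $x_0$ is \emph{admissible} for a minimizer $x^\star$ if $|x_0(j)-x^\star_j|\le B+|x_j^\star|$ for all $j$. We write $\err_k(i)$ for the supremum of $|x_k(i)-x_i^\star|$ over all minimizers and all admissible initial points.
\end{defn}

Every $x_0$ with $\|x_0\|_\infty\le B$ or $\|x_0-x^\star\|_\infty\le B$ is admissible. We use the following form of \citet[Lemma 2.3]{beck2009}: for all $y$ and $z$,
\begin{equation}
\label{eqn: prox}
2s\left(\Phi(P_s(y))-\Phi(z)\right)\le\|y-z\|^2-\|P_s(y)-z\|^2 .
\end{equation}

For a minimizer $x^\star$, define the residual, the dual vector and the \emph{slack} by
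\[
u=b-Ax^\star,\qquad\eta=A^Tu,\qquad V_j=\lambda-|\eta_j| .
\]
The optimality condition is $\eta_j\in\lambda\,\partial|x_j^\star|$. It implies that $u$ is the projection of $b$ onto $\{z:\|A^Tz\|_\infty\le\lambda\}$ \citep{tibshirani2012}. Hence $u$ and $V$ do not depend on the choice of minimizer. As functions of $b$, they are Lipschitz with constants $1$ and $\sqrt L$. Since $V_jx^\star_j=0$, we also have, for $x=x^\star+h$,
\begin{equation}
\label{eqn: slack}
\Phi(x)-\Phi(x^\star)=\frac12\|Ah\|^2+\sum_j\left(\lambda|x_j|-\eta_jx_j\right)\ge\frac12\|Ah\|^2+\sum_jV_j|h_j| .
\end{equation}
This decomposition is also the starting point of \citet{bredies2008}.

\begin{theorem}[Gaussian inequalities]
\label{thm: gauss}
Let $w,w'$ be independent standard Gaussian vectors.
\begin{itemize}
\item[\textbf{(1)}] If $f$ is real-valued and $\sigma$-Lipschitz, then $\PP(|f(w)-\E f(w)|>\tau)\le2\exp(-\tau^2/2\sigma^2)$ and $\Var f(w)\le\E\|\nabla f(w)\|^2$ \citep{blm2013}.
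\item[\textbf{(2)}] If $f\ge0$ and $z$ is deterministic, then $\E f(w+z)\le\exp(\|z\|^2/2)\,(\E f(w)^2)^{1/2}$.
\item[\textbf{(3)}] If $f$ is vector-valued and Lipschitz and $\Psi$ is convex, then $\E\Psi(f(w)-\E f(w))\le\E\Psi(\frac\pi2Df(w)w')$ \citep[Theorem 2.2]{pisier1986}.
\item[\textbf{(4)}] For symmetric matrices $M_j$, we have $\E\tr\exp(\sum_jw_jM_j)\le\tr\exp(\frac12\sum_jM_j^2)$ \citep[Lemmas 3.4 and 4.3]{tropp2012}.
\end{itemize}
\end{theorem}

Part (2) is the Cauchy--Schwarz inequality applied to the ratio of the two Gaussian densities.

\section{Two inequalities for noisy deblurring}
\label{sec: ineq}

The first inequality bounds the solution near a pixel by the data near that pixel. In Lemmas~\ref{lem: energy} and~\ref{lem: apriori}, we allow the penalty $\sum_j\lambda_j|x_j|$ with deterministic weights $\lambda/4\le\lambda_j\le\lambda$. The residual is still a projection of $b$, and it still satisfies $\|A^Tu\|_\infty\le\lambda$.

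\begin{lemma}[Local energy inequality]
\label{lem: energy}
There is a polynomial constant $c_0$ with the following property. Let $i\in\Omega$, $R\ge r$ and $\chi_j=(1+|j-i|/R)^{-8}$. If $|u_j|\le c_0(R+|j-i|)$ for all $j$, then every minimizer $x$ satisfies
\begin{equation}
\label{eqn: energy}
\sum_j\chi_j\left((Ax)_j^2+\frac\lambda4|x_j|\right)\le\sum_{j:\,|b_j|>c_0}\chi_jb_j^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: energy}]
Write $b=b'+b''$, where $b'$ keeps the entries of modulus larger than $c_0$. Then $u'=b'-Ax$ satisfies $|u'_l|\le2c_0(R+|l-i|)$. By optimality,
\[
\frac\lambda4\sum_j\chi_j|x_j|\le\langle A^Tu,\chi x\rangle
=\langle A^Tb'',\chi x\rangle+\sum_l\chi_lu'_l(Ax)_l+\sum_{l,j}u'_lA_{lj}(\chi_j-\chi_l)x_j .
\]
For $|l-j|\le r\le R$, we have $|\chi_j-\chi_l|\le C\chi_j/(R+|l-i|)$. Hence the first and third terms together are at most $Cc_0\sum_j\chi_j|x_j|$, where $C$ depends only on $r$ and $L$. Choose $c_0=\lambda/(8C)$. In the second term, use $u'_l(Ax)_l\le\frac12(b'_l)^2-\frac12(Ax)_l^2$. Rearranging gives \eqref{eqn: energy}.
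\end{proof}

We will use the cutoff $\zeta_j=(1-|j-i|/\rho)_+$ of center $i$ and radius $\rho\ge1$. For $M\in\{A,A^T\}$, the commutator has entries $M_{lj}(\zeta_j-\zeta_l)$, so
\begin{equation}
\label{eqn: commutator}
\|M(\zeta z)\|\le\|Mz\|_{i,\rho}+C\rho^{-1}\|z\|_{i,\rho+r}.
\end{equation}
If $\rho^{2\alpha}\le n$, we can apply \eqref{eqn: interp} to $\zeta z$ with $\mu=\rho^{-2}$. This yields
\begin{equation}
\label{eqn: cutoff}
z_i^2\le C\rho^{-2\alpha}\left(\|z\|_{i,\rho+r}^2+\rho^2\|Mz\|_{i,\rho}^2\right).
\end{equation}

\begin{lemma}
\label{lem: apriori}
Let $n\ge C$, $i\in\Omega$ and $t\ge1$, and put $R_t=C\sqrt t$. There is an event $\mathcal F(i,t)$, of probability at least $1-\exp(-t)$, on which
\begin{equation}
\label{eqn: tame}
|u_j|+|b_j|\le c_0(R_t+|j-i|)\qquad\text{for all }j,
\end{equation}
and every minimizer $x$ satisfies
\begin{equation}
\label{eqn: xbound}
\sum_{j\in Q(i,R_t)}|x_j|\le Ct,\qquad\text{and}\qquad|x_i|\le Ct^{1-\alpha/2}\quad\text{if }t^\alpha\le n .
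\end{equation}
All constants are polynomial.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: apriori}]
By Theorem~\ref{thm: gauss}(1) and a union bound,
\begin{equation}
\label{eqn: conc}
\PP\left(|u_j-\E u_j|>\tau+\frac{c_0}2|j-i|\ \text{for some }j\right)\le C\exp\left(-\frac{\tau^2}{2\sigma^2}\right),
\end{equation}
and the same bound holds for $b$. We proceed in two steps.

\begin{itemize}
\item[\textbf{(1)}] We show that $U=\max_j|\E u_j|\le C$. Center the weights at a pixel $i$ that attains the maximum. Fix a constant $\tau$ for which the right side of \eqref{eqn: conc} is at most $1/4$. For $\rho\ge1$ to be chosen, put $R=\rho+r+(U+\tau)/c_0$. Since $d\le2$, we have $\E\sum_j\chi_jb_j^2\le CR^2$. By Markov's inequality and \eqref{eqn: conc}, there is a realization for which
\[
\sum_j\chi_jb_j^2\le CR^2,\qquad|u_i|\ge U-\tau,\qquad|u_j|\le c_0(R+|j-i|)\quad\text{for all }j .
\]
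Lemma~\ref{lem: energy} gives $\|u\|_{i,\rho+r}^2\le CR^2\le C(U^2+\rho^2)$. Also $\|A^Tu\|_{i,\rho}^2\le9\lambda^2\rho^2$. Thus \eqref{eqn: cutoff}, with $M=A^T$, yields
\[
U^2\le2\tau^2+C_1\rho^{-2\alpha}(U^2+\rho^4),
\]
where $C_1\ge1$ does not depend on $\rho$. Choosing $\rho^{2\alpha}=2C_1$, which is allowed for $n\ge2C_1$, proves $U\le C$.

\item[\textbf{(2)}] Now let $i$ be arbitrary and $R=R_t$. If the constant in $R_t$ is large, step (1) and \eqref{eqn: conc} give \eqref{eqn: tame} outside an event of probability $\frac12\exp(-t)$. The function $(\sum_j\chi_jb_j^2)^{1/2}$ is $\sigma$-Lipschitz in $w$ and has mean at most $C\sqrt t$. So $\sum_j\chi_jb_j^2\le Ct$ outside another event of probability $\frac12\exp(-t)$.

On the remaining event, Lemma~\ref{lem: energy} gives the first bound in \eqref{eqn: xbound} and $\|Ax\|_{i,R_t}^2\le Ct$. In particular, $\|x\|_{i,R_t}^2\le Ct^2$. Now \eqref{eqn: cutoff}, with $M=A$ and $\rho=\sqrt t$, gives $x_i^2\le Ct^{2-\alpha}$.\qedhere
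\end{itemize}
\end{proof}

We return to equal weights $\lambda_j=\lambda$. The next lemma shows that the \emph{mean} slack removes the ill-conditioning.

\begin{lemma}
\label{lem: mean}
There is a constant $v\in(0,1]$ such that, for $n\ge C$,
\begin{equation}
\label{eqn: mean}
\mathcal Q(h):=\|Ah\|^2+\sum_j(\E V_j)h_j^2\ge v\|h\|^2\qquad\text{for all }h\in\R^\Omega .
\end{equation}
If $A$ is a one-dimensional periodic convolution or the matrix \eqref{eqn: tri}, then $v$ and $C$ can be taken polynomial.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: mean}]
\emph{The general case.} We show that $\E V_i\ge c$ for each $i$. Let $A_i$ be the $i$th column of $A$. Let $x'$ minimize the problem in which only the weight $\lambda_i$ is lowered to $\lambda/4$. Setting the $i$th entry of $x'$ to zero, and replacing $b$ by $b-x'_iA_i$, leaves the residual unchanged. The resulting point satisfies the optimality condition of the problem with equal weights. Hence
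\[
V_i(b-x'_iA_i)\ge3\lambda/4 .
\]
By Lemma~\ref{lem: apriori}, $|x'_i|\le C$ with probability at least $1/2$. The function $\tau\mapsto V_i(b-\tau A_i)$ is $L$-Lipschitz. So, with probability at least $1/2$, it is at least $\lambda/2$ on an interval of length $\lambda/(2L)$ inside a fixed bounded interval. By Fubini's theorem, there is a deterministic $|\tau|\le C$ with $\PP(V_i(b-\tau A_i)\ge\lambda/2)\ge c$. Theorem~\ref{thm: gauss}(2) then gives
\[
\PP\left(V_i(b)\ge\lambda/2\right)\ge c^2\exp(-L\tau^2/\sigma^2),
\]
which proves \eqref{eqn: mean}.

\emph{The polynomial bound in one dimension.} We argue in four steps. All constants from here on are polynomial.

\begin{itemize}
\item[\textbf{(1)}] We have $\Var\eta_j\le C\,\E V_j$. Indeed, let $\varphi$ be $2\eta_j$ clipped to $[-\lambda,\lambda]$, so that $|\varphi-\eta_j|\le V_j\le\lambda$. The gradient of $\varphi$ vanishes where $V_j<\lambda/2$. By Theorem~\ref{thm: gauss}(1),
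\[
\Var\eta_j\le2\Var\varphi+2\E V_j^2\le8\sigma^2L\,\PP(V_j\ge\lambda/2)+2\lambda\E V_j\le C\,\E V_j .
\]

\item[\textbf{(2)}] There is a constant $C_a$, depending only on the kernel, such that for all integers $C_a\le R\le n/(5r)$,
\begin{equation}
\label{eqn: recurrence}
|z_i|\le C_a\max_{0<|q|\le2r}|z_{i+qR}|+C_aR^{2r}\|Az\|\qquad\text{for all }z\text{ and }i.
\end{equation}
To see this, let $S$ be the cyclic shift. Up to a scalar and a power of $S$, the matrix $A$ is a product of at most $2r$ factors $S-\omega_lI$ with $\omega_l\in\mathbb C\setminus\{0\}$. By the formula for geometric sums,
\[
\prod_{|\omega_l|\le1}(I-\omega_l^RS^{-R})\prod_{|\omega_l|>1}(I-\omega_l^{-R}S^R)=\sum_{|q|\le2r}\pi_qS^{qR}
\]
equals $A$ times an operator of norm at most $C_aR^{2r}$. Here $\sum_q|\pi_q|\le4^r$. Moreover $\pi_0\to1$ as $R\to\infty$, because every term of $\pi_0-1$ contains a factor $\omega_l^{-R}$ with $|\omega_l|>1$. This gives \eqref{eqn: recurrence}. For \eqref{eqn: tri}, use $(I-(-S)^{\pm R})^2$ with the shift pointing away from the nearer endpoint. Only interior rows of $A$ are then involved.

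\item[\textbf{(3)}] We claim that $\mathcal Q(g)\ge\varepsilon^2\|g\|_\infty^2$ for all $g$, with a polynomial $\varepsilon$. Suppose instead that $g_i=\|g\|_\infty=1$ and $\mathcal Q(g)<\varepsilon^2$. By Lemma~\ref{lem: apriori}, choose $T$ such that, for each $j$, the probability that some minimizer has $|x_j|>T$ is at most $(100r)^{-2}$. Put
\[
H=(2C_a+3)T,\qquad h=H\zeta g,
\]
where $\zeta$ has center $i$ and radius $R$. By \eqref{eqn: commutator}, $\|Ah\|\le H(\varepsilon+CR^{-1/2})$. We fix a polynomial integer $R\ge C_a$ so that $\|Ah\|\le\sigma$ whenever $\varepsilon\le\sigma/(2H)$, and we require $n\ge5rR$.

Let $x,\eta$ belong to the data $b$, and let $x',\eta'$ belong to the data $b+Ah$. For $z=h-(x'-x)$, the vector $Az$ is the difference of the two residuals. By monotonicity of the subdifferential,
\[
\|Az\|^2=\langle z,\eta'-\eta\rangle\le\langle h,\eta'-\eta\rangle .
\]
Theorem~\ref{thm: gauss}(2), applied to $|\eta_j-\E\eta_j|$, gives $\E|\eta'_j-\eta_j|\le3(\Var\eta_j)^{1/2}$. By step (1),
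\[
\E\|Az\|^2\le CH\sum_{|j-i|<R}|g_j|(\E V_j)^{1/2}\le CH\sqrt{2R}\,\varepsilon\le C\varepsilon .
\]
By Theorem~\ref{thm: gauss}(2) again, with probability more than $1/2$, both $x$ and $x'$ are bounded by $T$ at the sites $i+qR$, $|q|\le2r$. So some realization has these bounds and also $\|Az\|^2\le C\varepsilon$. For it, $|z_i|\ge H-2T$, while $|z_{i+qR}|\le2T$ for $0<|q|\le2r$. Now \eqref{eqn: recurrence} gives $T\le C\sqrt\varepsilon$, which is false for a small polynomial $\varepsilon$.

\item[\textbf{(4)}] Let $h$ be arbitrary. Apply step (3) to $\zeta h$, where $\zeta$ has center $i$ and radius $\rho\ge r$. By \eqref{eqn: commutator},
\[
h_i^2\le C\varepsilon^{-2}\sum_{|j-i|\le\rho+r}\left((Ah)_j^2+(\E V_j)h_j^2+\rho^{-2}h_j^2\right).
\]
Summing over $i$ gives $\|h\|^2\le C\varepsilon^{-2}(\rho\,\mathcal Q(h)+\rho^{-1}\|h\|^2)$. Taking $\rho$ to be a large multiple of $\varepsilon^{-2}$ proves \eqref{eqn: mean} with $v=c\varepsilon^4$.\qedhere
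\end{itemize}
\end{proof}

It remains to pass from the mean slack to the actual slack. This is our second inequality.

\begin{theorem}[Growth inequality]
\label{thm: growth}
Let $n\ge C$, $\Lambda\subset\Omega$ and $n^{-1/\alpha}\le\mu\le v/4$. With probability at least
\[
1-|\Lambda|\exp\left(-\frac{v^2}{8\pi^2\sigma^2LK\mu^\alpha}\right),
\]
every minimizer $x^\star$ satisfies
\begin{equation}
\label{eqn: growth}
\Phi(x^\star+h)-\Phi(x^\star)\ge\frac\mu2\|h\|^2\qquad\text{whenever }\operatorname{supp}h\subset\Lambda\text{ and }\|h\|_\infty\le v/\mu .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: growth}]
Put $M=(I+\mu^{-1}A_\Lambda^TA_\Lambda)^{-1/2}$ and $\delta=K\mu^\alpha$. Let $q_j$, $j\in\Lambda$, be the columns of $M$. Then $\sum_jq_jq_j^T=M^2\preceq I$, and \eqref{eqn: interp} gives
\[
\|q_j\|^2=\sup_{0\ne h\in\R^\Lambda}\frac{h_j^2}{\|h\|^2+\mu^{-1}\|A_\Lambda h\|^2}\le\delta .
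\]
Hence $\sum_j(q_jq_j^T)^2\preceq\delta I$.

For $\tau>0$, the function $\Psi(z)=\tr\exp(\tau\sum_{j\in\Lambda}z_jq_jq_j^T)$ is convex. Apply Theorem~\ref{thm: gauss}(3) to $f(w)=-V$. Given $w$, the vector $Df(w)w'$ is a centered Gaussian with covariance at most $\sigma^2LI$. Adding an independent centered Gaussian raises the covariance to $\sigma^2LI$, and by Jensen's inequality this can only increase the mean of $\Psi$. Theorem~\ref{thm: gauss}(4) therefore gives
\[
\E\Psi(\E V-V)\le\E\Psi\left(\frac\pi2\sigma\sqrt L\,w'\right)\le|\Lambda|\exp\left(\frac{\pi^2\tau^2\sigma^2L\delta}8\right).
\]
Use Markov's inequality with $\tau=v/(\pi^2\sigma^2L\delta)$. With the stated probability, the largest eigenvalue of $\sum_j(\E V_j-V_j)q_jq_j^T$ is at most $v/4$. Equivalently, every $h$ supported in $\Lambda$ satisfies
\[
\sum_j(\E V_j-V_j)h_j^2\le\frac v4\left(\|h\|^2+\mu^{-1}\|Ah\|^2\right).
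\]
Together with \eqref{eqn: mean} and $\mu\le v/4$, this yields
\[
\frac{3v}4\|h\|^2\le\frac v{2\mu}\|Ah\|^2+\sum_jV_jh_j^2 .
\]
If $\|h\|_\infty\le v/\mu$, then by \eqref{eqn: slack} the right side is at most $\frac v\mu(\Phi(x^\star+h)-\Phi(x^\star))$.
\end{proof}

\section{Linear convergence of ISTA}
\label{sec: ista}

In this section, $\beta=0$ and $e_k=x_k-x^\star$. The Lyapunov function is $\|e_k\|^2$. It does not by itself keep the iterates in the region where \eqref{eqn: growth} holds, because $\|e_0\|$ can have order $\sqrt N$. We therefore apply it to localized copies of the iteration.

\begin{theorem}
\label{thm: ista}
There are constants $\mu_0,c,C>0$ for which ISTA has the following properties.
\begin{itemize}
\item[\textbf{(1)}] Let $n^{-1/\alpha}\le\mu\le\mu_0$ and $\theta=\mu s$. With probability at least $1-N\exp(-c\mu^{-\alpha})$, the minimizer is unique and, for every admissible $x_0$ and every $k\ge64\theta^{-1}\log(1/\theta)$,
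\begin{gather}
\|x_k-x^\star\|_\infty\le\exp(-\theta k/16),\label{eqn: rate}\\
\max\left\{2s\left(\Phi(x_{k+2})-\Phi(x^\star)\right),\ \frac{s^2}4\|G_s(y_{k+1})\|^2\right\}\le9N\exp(-\theta k/8).\label{eqn: rate2}
\end{gather}
\item[\textbf{(2)}] For every pixel $i$ and every $C\le k\le n^{1+1/\alpha}$,
\[
\E\,\err_k(i)^2\le\exp\left(-ck^{\alpha/(1+\alpha)}\right).
\]
\end{itemize}
The constants are polynomial whenever $v$ is.
\end{theorem}

The next two lemmas are written in a form that will also apply to FISTA. Put
\[
D_\mu=\frac{sv}{10\sqrt K}\cdot\frac{\mu^{-\alpha/2}}\theta .
\]

\begin{lemma}
\label{lem: l2}
Let $n^{-1/\alpha}\le\mu\le1$ and $\theta\le1/14$. Start the iteration from any pair $x_{-1},x_0$, and put $D=\max\{\|e_{-1}\|,\|e_0\|\}$. Then $\|e_k\|\le8D/\theta$. If, in addition, $D\le D_\mu$, the vectors $e_1,\dots,e_k$ are supported in $\Lambda$, and \eqref{eqn: growth} holds, then
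\begin{equation}
\label{eqn: l2}
\|e_k\|\le8\theta^{-1}\exp(-\theta k/8)\,D .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: l2}]
Put $F_j=2s(\Phi(x_j)-\Phi(x^\star))$. By \eqref{eqn: prox}, the sequence $F_j$ is nonincreasing and $F_j+\|e_j\|^2\le\|e_{j-1}\|^2$. Hence $\|e_j\|\le D$ and $F_j\le D^2/j$. For $j\ge1/\theta$, inequality \eqref{eqn: slack} gives $\|Ae_j\|^2\le F_j/s\le\mu D^2$. If $D\le D_\mu$, then \eqref{eqn: interp} gives
\[
\|e_j\|_\infty^2\le2K\mu^\alpha D_\mu^2\le v^2/\mu^2 .
\]
So \eqref{eqn: growth} applies, and $(1+\theta)\|e_j\|^2\le\|e_{j-1}\|^2$ for $1/\theta\le j\le k$. Thus $\|e_k\|^2\le(1+\theta)^{1/\theta-k}D^2$, which implies \eqref{eqn: l2}.
\end{proof}

\begin{lemma}
\label{lem: local}
For $n^{-1/\alpha}\le\mu\le\mu_0$, there are events $\mathcal G_i$, $i\in\Omega$, each of probability at least $1-\exp(-c\mu^{-\alpha})$, with the following property. If $k\ge64\theta^{-1}\log(1/\theta)$ and $\mathcal G_j$ occurs for all $j\in Q(i,4rk)$, then $\err_k(i)\le\exp(-\theta k/16)$.
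\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: local}]
Put $t=\mu^{-\alpha}\le n$ and $m=1+\lceil64\theta^{-1}\log(1/\theta)\rceil$. The only facts about $\theta$ that we use are Lemma~\ref{lem: l2} and $\mu s\le\theta\le\sqrt{\mu s}$. A small $\mu_0$ ensures $\theta\le1/14$, $\mu\le v/4$, $R_t\le m$ and $n\ge C$.

\begin{itemize}
\item[\textbf{(1)}] \emph{The events.} Let $\mathcal G_i$ be the event that \eqref{eqn: growth} holds for $\Lambda=Q(i,8rm)$ and that $\mathcal F(j,t)$ occurs for all $j\in Q(i,4rm)$. Its complement has probability at most $Cm^2\exp(-ct)$. Since $m$ is at most a power of $t$, this is at most $\exp(-ct/2)$ for small $\mu_0$.

Cover $Q(i,4rm)$ by at most $Cm^2/t$ boxes of radius $R_t$ centered in it. On $\mathcal G_i$, the two bounds in \eqref{eqn: xbound} give $\|x^\star\|_{i,4rm}^2\le Cm^2t^{1-\alpha/2}$. The same bound holds for $e_0$ when $x_0$ is admissible. Now $D_\mu^2=ct/\theta^2$ and $m\theta\le C\log(1/\theta)$. Hence, for small $\mu_0$,
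\begin{equation}
\label{eqn: small}
\|e_0\|_{i,4rm}\le D_\mu,\qquad8rm+1\le D_\mu,\qquad8D_\mu/\theta\le\theta^{-4}\le\exp\left(\theta(m-1)/16\right).
\end{equation}
Each requirement on $\mu_0$ in this proof is met by a fixed power of $v/\Theta$.

\item[\textbf{(2)}] \emph{Localization.} The value $P_s(y)_i$ depends only on the restriction of $y$ to $Q(i,2r)$, and $P_s(x^\star)=x^\star$. At a time $k_0$, replace $x_{k_0-1}$ and $x_{k_0}$ by $x^\star$ outside $Q(i,4rm)$. During the next $2m$ steps, the value at $i$ is unaffected, and the modified errors are supported in $Q(i,8rm)$. On $\mathcal G_i$, Lemma~\ref{lem: l2} therefore gives
\begin{equation}
\label{eqn: cone}
|e_{k_0+l}(i)|\le8\theta^{-1}\exp(-\theta l/8)\,D\qquad\text{for }0\le l\le2m,
\end{equation}
provided that $D=\max\{\|e_{k_0-1}\|_{i,4rm},\|e_{k_0}\|_{i,4rm}\}\le D_\mu$.

\item[\textbf{(3)}] \emph{Induction on $k$.} For $m-1\le k\le2m$, the claim follows from \eqref{eqn: small} and \eqref{eqn: cone} with $k_0=0$. For $k>2m$, put $k_0=k-m$. If $j\in Q(i,4rm)$, then $Q(j,4rk_0)\subset Q(i,4rk)$. The induction hypothesis at times $k_0-1$ and $k_0$ gives
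\[
D\le(8rm+1)\exp\left(-\theta(k_0-1)/16\right)\le D_\mu\exp\left(-\theta(k_0-1)/16\right).
\]
By \eqref{eqn: cone} with $l=m$, and by \eqref{eqn: small},
\[
|e_k(i)|\le\exp\left(\frac{\theta(m-1)}{16}-\frac{\theta m}8-\frac{\theta(k_0-1)}{16}\right)=\exp\left(-\frac{\theta k}{16}\right).\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: ista}]
On $\bigcap_i\mathcal G_i$, Lemma~\ref{lem: local} gives \eqref{eqn: rate}. The point $x_0=0$ is admissible for every minimizer, so the minimizer is unique. By \eqref{eqn: prox} with $z=x^\star$, both terms on the left of \eqref{eqn: rate2} are at most $\|y_{k+1}-x^\star\|^2\le(2\|e_{k+1}\|+\|e_k\|)^2$. This proves (1).

For (2), take $\mu=k^{-1/(1+\alpha)}$, so that $\mu^{-\alpha}=k^{\alpha/(1+\alpha)}\le n$ and $\theta k=s\mu^{-\alpha}$. Lemma~\ref{lem: local} applies for $k\ge C$. Localizing the first assertion of Lemma~\ref{lem: l2} gives, for every realization,
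\[
\err_k(i)\le\frac8\theta\sum_{j\in Q(i,2rk)}\left(B+\sup_{x^\star}|x^\star_j|\right).
\]
The first bound in \eqref{eqn: xbound} holds for all $t\ge1$, so each summand has a bounded fourth moment. By Lemma~\ref{lem: local}, a union bound over $Q(i,4rk)$ and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eqn: mse}
\E\,\err_k(i)^2\le\exp(-\theta k/8)+C\theta^{-2}k^5\exp(-c\mu^{-\alpha}/2).
\end{equation}
This proves (2).
\end{proof}

\begin{corollary}
\label{coro: ista}
Let $n\ge C\log N$. With probability at least $1-1/N$, for every $\varepsilon\in(0,1)$, ISTA satisfies $\|x_k-x^\star\|_\infty\le\varepsilon$ whenever
\[
k\ge C(\log N)^{1/\alpha}\left(\log\log N+\log(1/\varepsilon)\right).
\]
For one-dimensional periodic convolutions and for \eqref{eqn: tri}, the constant $C$ is polynomial.
\end{corollary}

This is Theorem~\ref{thm: ista}(1) with $\mu$ a small multiple of $(\log N)^{-1/\alpha}$, together with Lemma~\ref{lem: mean}.

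\section{Accelerated linear convergence of FISTA}
\label{sec: fista}

We now set $\theta=\sqrt{\mu s}$, $\beta=1/(1+2\theta)$ and $\gamma=1-\beta$. With $d_k=x_k-x_{k-1}$ and $F_k=2s(\Phi(x_k)-\Phi(x^\star))$, the Lyapunov function is
\begin{equation}
\label{eqn: lyapunov}
\mathcal E(k)=\underbrace{2F_k}_{\text{potential}}+\underbrace{\|d_k\|^2}_{\text{kinetic}}+\underbrace{\|\beta d_k+\gamma e_k\|^2}_{\text{mixed}} .
\end{equation}
Energies of this type appear in \citet{li2022} and \citet{aujol2024}. The feature needed here is that \eqref{eqn: lyapunov} decreases by convexity alone, and so keeps the iterates in the region where \eqref{eqn: growth} holds.

\begin{theorem}
\label{thm: fista}
Part (1) of Theorem~\ref{thm: ista} holds for FISTA with $\theta=\sqrt{\mu s}$. Moreover, if $C\le k\le n^{1+1/(2\alpha)}$ and FISTA is run for $k$ steps with $\mu=k^{-2/(1+2\alpha)}$, then every pixel $i$ satisfies
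\[
\E\,\err_k(i)^2\le\exp\left(-ck^{2\alpha/(1+2\alpha)}\right).
\]
The constants are polynomial whenever $v$ is.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: fista}]
We first prove Lemma~\ref{lem: l2} for FISTA. For $\theta\le1/14$, we have $7\theta/4\le\gamma\le2\theta$.

\begin{itemize}
\item[\textbf{(1)}] Apply \eqref{eqn: prox} at $y_k$, first with $z=\beta x_k+\gamma x^\star$ and then with $z=x_k$. By convexity,
\begin{align}
F_{k+1}+\|\beta d_{k+1}+\gamma e_{k+1}\|^2&\le\beta F_k+\|\beta d_k+\gamma e_k\|^2,\nonumber\\
F_{k+1}+\|d_{k+1}\|^2&\le F_k+\beta^2\|d_k\|^2.\label{eqn: mech}
\end{align}
Since $1-\beta^2\ge\gamma$, adding the two inequalities gives
\begin{equation}
\label{eqn: decrease}
\mathcal E(k+1)-\mathcal E(k)\le-\gamma\left(F_k+\|d_k\|^2\right).
\end{equation}

\item[\textbf{(2)}] We have $\|y_0-x^\star\|\le3D$, so \eqref{eqn: prox} gives $F_1+\|e_1\|^2\le9D^2$. Both $d_1=e_1-e_0$ and $\beta d_1+\gamma e_1=e_1-\beta e_0$ have norm at most $4D$. Hence $\mathcal E(k)\le\mathcal E(1)\le50D^2$ for $k\ge1$. Moreover,
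\[
\|e_k\|^2\le\frac{2\mathcal E(k)}{\gamma^2}\le\frac{\mathcal E(k)}{\theta^2},\qquad\mu^{-1}\|Ae_k\|^2\le\frac{F_k}{\theta^2}\le\frac{\mathcal E(k)}{\theta^2}.
\]
Thus $\|e_k\|\le8D/\theta$. If $D\le D_\mu$, then \eqref{eqn: interp} gives $\|e_k\|_\infty^2\le100K\mu^\alpha D_\mu^2/\theta^2=v^2/\mu^2$.

\item[\textbf{(3)}] Under the additional hypotheses of Lemma~\ref{lem: l2}, inequality \eqref{eqn: growth} now gives $F_j\ge\theta^2\|e_j\|^2$ for $1\le j\le k$. The mixed energy is then at most $(\|d_j\|+2\sqrt{F_j})^2\le5(F_j+\|d_j\|^2)$. So $\mathcal E(j)\le7(F_j+\|d_j\|^2)$, and \eqref{eqn: decrease} yields $\mathcal E(j+1)\le(1-\theta/4)\mathcal E(j)$. Therefore
\[
\|e_k\|^2\le50\theta^{-2}(1-\theta/4)^{k-1}D^2,
\]
which implies \eqref{eqn: l2}.
\end{itemize}

The proofs of Lemma~\ref{lem: local}, of Theorem~\ref{thm: ista}(1) and of \eqref{eqn: mse} now apply without change. For $\mu=k^{-2/(1+2\alpha)}$, both $\theta k$ and $\mu^{-\alpha}$ have order $k^{2\alpha/(1+2\alpha)}$, which gives the last bound.
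\end{proof}

\begin{corollary}
\label{coro: fista}
Let $n\ge C\log N$, and run FISTA with $\mu=c(\log N)^{-1/\alpha}$. With probability at least $1-1/N$, for every $\varepsilon\in(0,1)$, it satisfies $\|x_k-x^\star\|_\infty\le\varepsilon$ whenever
\[
k\ge C(\log N)^{1/(2\alpha)}\left(\log\log N+\log(1/\varepsilon)\right).
\]
For one-dimensional periodic convolutions and for \eqref{eqn: tri}, the constants are polynomial.
\end{corollary}

\section{Sharpness of the rates}
\label{sec: sharp}

In this section, $d=1$, and $A$ is either \eqref{eqn: tri} or a periodic convolution $A_{lj}=a_{l-j}$ with $a\ge0$. We assume that $\hat a$ has a real zero. Let $p$ be the highest order of such a zero, so that $\alpha=1/(2p)$.

\begin{theorem}
\label{thm: sharp}
The following statements hold for every $b^\circ$ in \eqref{eqn: data}.
\begin{itemize}
\item[\textbf{(1)}] With probability tending to one as $n\to\infty$, there are $h\ne0$ and $0<\nu\le C(\log n)^{-2p}$ such that
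\begin{equation}
\label{eqn: flat}
\Phi(x^\star+\tau h)-\Phi(x^\star)=\frac\nu2\|\tau h\|^2\qquad\text{for }|\tau|\le3 .
\end{equation}
The point $x_0=x^\star+h$ is admissible. From it, ISTA has $e_k=(1-s\nu)^kh$, and \eqref{eqn: scheme} with any $\beta\in[0,1]$ has $\limsup_k\|e_k\|^{1/k}\ge1-\sqrt{s\nu}$.
\item[\textbf{(2)}] For $C\le k\le cn^{2p+1}$, ISTA satisfies $\frac1n\sum_i\E\,\err_k(i)^2\ge\exp(-Ck^{1/(2p+1)})$.
\item[\textbf{(3)}] Let $n\ge C$ and $k\le c(\log n)^{2p}$. With probability at least $c$, ISTA started from $x_0=0$ has $\|x_k-x^\star\|_\infty\ge c$ for every minimizer $x^\star$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: sharp}]
We construct an event of probability at least $\exp(-C\ell)$ that forces $\ell$ consecutive entries of $x^\star$ to be positive. Throughout, $\ell\ge C$.

\paragraph{The event.}
Let $I$ be an interval of $\ell$ sites. Let the window $\mathcal W\subset\{1,\dots,n\}$ be $I$ extended by $2\ell$ sites on each side. Let $r_1,r_2$ be the extreme points of the support of $a$, and put $J=I+[r_1,r_2]$. Define
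\[
u^\circ=\frac{\lambda\mathbf 1_J}{\sum_ja_j}.
\]
Since $a\ge0$, we have $A^Tu^\circ=\lambda$ on $I$, and $0\le A^Tu^\circ\le\lambda-2c_2$ off $I$ for a constant $c_2>0$. Choose $0<c_3\le c_0$ with $c_3\sum_ja_j\le c_2$. Given a set $\Xi\subset[1,4]^I$ of volume at least one, let $\mathcal T_I$ be the event
\[
b|_{\mathcal W}=A_I\xi+u^\circ+z\quad\text{for some }\xi\in\Xi\text{ and }z\in\R^{\mathcal W}\text{ with }A_I^Tz=0,\ \|z\|_\infty\le c_3 .
\]

The matrix $A_I$ has a triangular $\ell\times\ell$ submatrix with diagonal $a_{r_1}$. So $A_I$ is injective, and $\det(A_I^TA_I)\ge a_{r_1}^{2\ell}$ by the Cauchy--Binet formula. The set of allowed $z$ contains the product of the cube $[-c_3,c_3]^{\mathcal W\setminus J}$ and a ball of radius $c_3$ in the $(r_2-r_1)$-dimensional space $\ker A_I^T\cap\R^J$. Hence $\mathcal T_I$ has volume at least $\exp(-C\ell)$ in $\R^{\mathcal W}$. The entries of $b|_{\mathcal W}$ are bounded on it, so
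\[
\PP(\mathcal T_I)\ge\exp(-C\ell).
\]

\paragraph{Decoupling from the rest of the signal.}
Let $i_-$ and $i_+$ be the two sites at distance $\ell$ from $I$. Put $t=\ell^{9/8}$ and $\mathcal F_I=\mathcal F(i_-,t)\cap\mathcal F(i_+,t)$. On $\mathcal T_I$, we have $|b_j|\le c_3\le c_0$ for $|j-i_\pm|\le\ell/2$. On $\mathcal T_I\cap\mathcal F_I$, apply Lemma~\ref{lem: energy} with center $i_\pm$ and $R=R_t$. By \eqref{eqn: tame}, the right side of \eqref{eqn: energy} is at most
\[
CR_t^8\sum_{q>\ell/2}q^{-6}\le Ct^4\ell^{-5}=C\ell^{-1/2}.
\]
So $|(Ax^\star)_l|\le C\ell^{-1/4}$ for $|l-i_\pm|\le3r$. For $|j-i_\pm|\le2r$, it follows that $|\eta_j|\le c_2+C\ell^{-1/4}<\lambda$, and hence $x_j^\star=0$.

Since $A^TA$ has bandwidth $2r$, the part of $x^\star$ between $i_-$ and $i_+$ is optimal for the problem restricted to those columns. The vector $\xi$, extended by zero, is also optimal for that problem, because its residual on $\mathcal W$ is $u^\circ+z$. The restricted matrix is injective, so the two coincide. Thus, on $\mathcal T_I\cap\mathcal F_I$, every minimizer satisfies
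\begin{equation}
\label{eqn: trap}
x^\star|_I=\xi,\qquad V_j\ge c_2\quad\text{for all }j\notin I\text{ within distance }2r\text{ of }I .
\end{equation}

\paragraph{The slow direction.}
Let $\omega_0$ be a zero of $\hat a$ of order $p$. Multiply $\exp(\mathrm ij\omega_0)$ by a fixed smooth bump rescaled to $I$. On this vector, the convolution takes a $p$th difference of the bump. Its real or imaginary part, after normalization, is a vector $g$ supported in $I$ with
\begin{equation}
\label{eqn: bump}
\|g\|_\infty=1,\qquad\|g\|\ge c\sqrt\ell,\qquad\|Ag\|\le C\ell^{1/2-p}.
\end{equation}
So the smallest eigenvalue $\nu$ of $A_I^TA_I$ satisfies $0<\nu\le C\ell^{-2p}$. Let $h$ be a corresponding eigenvector, extended by zero, with $\|h\|_\infty=c_4$. Choose the constant $c_4\le1/4$ so that $3\|A^TAh\|_\infty\le c_2$. By \eqref{eqn: trap}, the perturbation $\tau h$ with $|\tau|\le3$ changes no sign on $I$ and activates no site next to $I$. This gives \eqref{eqn: flat} and
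\begin{equation}
\label{eqn: line}
P_s(x^\star+\tau h)=x^\star+(1-s\nu)\tau h\qquad\text{for }|\tau|\le3 .
\end{equation}

\paragraph{Part (1).}
Take $\ell=\lfloor c\log n\rfloor$, with $c$ so small that $\PP(\mathcal T_I)\ge n^{-1/2}$. Choose $\lfloor n/(5\ell)\rfloor$ disjoint windows. Their events $\mathcal T_I$ are independent, so at least one occurs with probability tending to one. All the events $\mathcal F_I$ occur with probability at least $1-2n\exp(-\ell^{9/8})$, which also tends to one. This proves \eqref{eqn: flat} and the claim for ISTA.

For general $\beta$, induction with \eqref{eqn: mech}, \eqref{eqn: flat} and \eqref{eqn: line} gives $e_k=\tau_kh$, where $|\tau_k|\le1$, $\tau_{-1}=\tau_0=1$ and
\[
\tau_{k+1}=(1-s\nu)\left((1+\beta)\tau_k-\beta\tau_{k-1}\right).
\]
The characteristic roots satisfy $(1-z_1)(1-z_2)=s\nu$. We may therefore assume $|1-z_1|\le\sqrt{s\nu}$, and we have $z_2\ne1$. The identity $\tau_k-z_2\tau_{k-1}=z_1^k(1-z_2)$ gives the claim.

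\paragraph{Part (2).}
Take $\ell=\lceil k^{1/(2p+1)}\rceil$. Each of the $\lfloor n/(5\ell)\rfloor$ disjoint windows has $\PP(\mathcal T_I\cap\mathcal F_I)\ge\frac12\exp(-C\ell)$. By \eqref{eqn: line},
\[
\sum_{i\in I}\E\,\err_k(i)^2\ge\frac{c_4^2}2\exp(-C\ell)\left(1-Cs\ell^{-2p}\right)^{2k}\ge\exp\left(-Ck^{1/(2p+1)}\right).
\]
Summing over the windows proves the claim.

\paragraph{Part (3).}
Use the windows of part (1), with $\Xi=\Xi_0\cup(\Xi_0+g)$ and $\Xi_0=(2,3)^I$. This union is disjoint, since $\|g\|_\infty=1$. On $\mathcal T=\bigcup_I\mathcal T_I$, define an involution $b\mapsto b'=b\pm Ag$ by exchanging the two halves of $\Xi$ in the first window where $\mathcal T_I$ occurs. It preserves Lebesgue measure. It changes the Gaussian density by a bounded factor, because $\|Ag\|\le C$ and $|\langle b-b^\circ,Ag\rangle|\le C\ell^{1-p}\le C$.

Let $\Delta_k$ be the difference of the ISTA iterates for $b'$ and $b$, both started from zero. Soft thresholding is nonexpansive and $s\|A\|^2\le1$, so
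\[
\|\Delta_{k+1}\|^2\le\|\Delta_k-sA^T(A\Delta_k\mp Ag)\|^2\le\|\Delta_k\|^2+s\|Ag\|^2 .
\]
By \eqref{eqn: bump}, $\|\Delta_k\|\le\|g\|/2$ for $k\le c\ell^{2p}$. If both $b$ and $b'$ lie in $\bigcap_I\mathcal F_I$, their minimizers differ by $\pm g$ on $I$. One of the two errors then has Euclidean norm at least $\|g\|/4$ on $I$, and hence maximum norm at least $c$.

Let $\mathcal S$ be the event that the error is this large for every minimizer, or that some $\mathcal F_I$ fails. Each pair $\{b,b'\}$ meets $\mathcal S$, so $\PP(\mathcal T)\le C\,\PP(\mathcal S)$. Since $\PP(\mathcal T)\to1$ and $\PP(\bigcap_I\mathcal F_I)\to1$, the proof is complete.
\end{proof}

A horizontal blur of an image acts on each row separately. Part (1) therefore shows that the order $(\log N)^{-1/\alpha}$ is also attained in two dimensions.

\section{Conclusion and discussion}
\label{sec: discussion}

For noisy deblurring, the linear rates of ISTA and FISTA are governed by a modulus of order at least $(\log N)^{-1/\alpha}$, however small $\lambda_{\min}(A^TA)$ may be. The exponent is determined by the kernel. Any choice of $\mu$ with $\mu^{-\alpha}/\log N\to\infty$ and $\mu^{-\alpha}\le n$ is valid in the momentum of FISTA for large images, without knowledge of the noise level.

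The noise cannot be removed from the hypotheses. For periodic convolution with $(1,2,1)$, odd $n$ and constant data $b_j>\lambda/4$, the minimizer is positive everywhere, and the best growth constant has order $n^{-4}$. In particular, our theorems do not cover the noiseless test $b=\mathbf 1$ of \citet{li2022}. Our constants are also not optimized, and we do not claim that they predict the value $10^{-3}$ used there.

In two dimensions, the dependence on the noise level cannot be polynomial. Take the periodic kernel with mass $1/3$ at $(0,0)$, $(1,0)$ and $(0,1)$, with $n$ not divisible by $3$, $b^\circ=\mathbf 1$ and $\lambda=1/2$. Then $|\hat a|$ is comparable to the distance from $\pm(2\pi/3,-2\pi/3)$. Hence $\lambda_{\min}(A^TA)\asymp n^{-2}$, and each entry of $A^{-1}w$ has variance $O(\log n)$. For $\sigma=c/\log n$ with a small absolute $c$, the vector $\frac12\mathbf 1+\sigma A^{-1}w$ is positive with high probability, and it then satisfies the optimality condition. The best growth constant is thus of order $\exp(-2c/\sigma)$, although $\log N=O(1/\sigma)$.

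Several questions remain. The lower bound in Theorem~\ref{thm: sharp}(2) concerns the worst admissible initial point, and we have not proved it for $x_0=0$. We have no matching lower bound for the stretching exponent of FISTA. Lemmas~\ref{lem: apriori} and~\ref{lem: local} use $d\le2$, so three-dimensional deconvolution needs a further idea. It would also be of interest to treat total variation regularization, whose proximal operator is not local.

\end{document}
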